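# A maximal sample size for nonconvex gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for nonconvex gradient descent usually ask that the sample be large enough. We show that it may also have to be small enough. We study randomly initialized gradient descent in a generalized single-index model with $m$ samples in dimension $n$, information exponent $k\ge6$, and a symmetric design of negative excess kurtosis. Under nondegeneracy and sign conditions, the search phase is a race between two effects that the Gaussian population dynamics does not see. Reuse of the data drives the iterate toward the signal, in a time that increases with $m$. The fourth cumulant of the design drives it toward a coordinate axis, in a time that does not depend on $m$. We find both times with their exact constants, and obtain a sharp transition at an explicit sample size $m_c\asymp n\,(n/\log n)^{2+1/(k-2)}$.

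As an application, we construct noiseless, well-specified least squares problems with Rademacher design in which gradient descent converges exactly to the signal when $n\ll m\le(1-\varepsilon)m_c$, and stays asymptotically orthogonal to it forever when $m\ge(1+\varepsilon)m_c$. Under a Gaussian design, it recovers the signal on both sides of $m_c$.

## 1. Introduction

### 1.1. Overview

Consider i.i.d. observations

$$Y_i=\mathcal F(\langle X_i,\mu_*\rangle,\xi_i),\qquad i\in[m],\tag{1.1}$$

with signal $\mu_*\in\mathbb R^n$ and errors $\xi_i$ independent of the design. For a loss $\mathsf L$ and a step size $\eta$, randomly initialized gradient descent is

$$\mu^{(t+1)}=\mu^{(t)}-\frac\eta m\sum_{i\in[m]}\partial_1\mathsf L(\langle X_i,\mu^{(t)}\rangle,Y_i)X_i,\qquad\mu^{(0)}\sim\mathcal N(0,I_n/n).\tag{1.2}$$

We work throughout with a large aspect ratio $\phi\equiv m/n\to\infty$.

Han [Han25] analyzes (1.2) through two successive approximations. The first replaces the empirical loss by the population loss, which gives the *theoretical gradient descent*. The second replaces the design by a Gaussian one, which gives the *Gaussian theoretical gradient descent*. Under stability conditions, both approximations last until convergence, provided that the Gaussian iterates finish their search phase in polylogarithmic time. The conditions on $\phi$ in this theory are lower bounds, since increasing $\phi$ reduces the first error and leaves the second unchanged.

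In a longer search phase, the two errors may be what moves the iterate, and they need not move it in the same direction. Reducing only one of them could then change the outcome.

**Question 1.** *Can the aspect ratio be too large? That is, with the model, design law, loss and step size fixed, can additional data turn convergence to the signal into permanent failure? If so, at what sample size?*

We answer the first part affirmatively and determine the threshold.

### 1.2. A sharp upper threshold for the aspect ratio

Suppose the information exponent is $k\ge3$. The norm of the iterate first settles at a plateau value $\beta$. The Gaussian theoretical gradient descent then stays on the plateau for at least of order $n^{(k-2)/2}$ steps. The actual iterates leave earlier, in one of two ways. We describe them informally here; the constants $\mathsf b,\mathsf c,\mathsf h$ are defined in (2.1).

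- (*Escape toward the signal.*) The sampling error in the gradient is almost the same vector at every step, so its effect accumulates. At second order it produces a drift in $\alpha_t\equiv\langle\mu^{(t)},\mu_*\rangle$:
$$\alpha_{t+1}-\alpha_t\approx\eta\mathsf c\,\alpha_t^{k-1}+\eta^2\mathsf b\,t/\phi.$$
This recursion blows up at a time $T_{\rm sig}\asymp\phi^{(k-2)/(2k-3)}$.
- (*Escape toward an axis.*) If $\kappa\equiv3-\mathbb EX_{11}^4>0$, the large coordinates obey
$$\mu_j^{(t+1)}-\mu_j^{(t)}\approx(\eta\kappa\mathsf h/6)(\mu_j^{(t)})^3.$$
The largest one blows up at a time $T_{\rm loc}\asymp n/\log n$.

Theorem 2.2 proves, for $k\ge6$, that the search phase ends at time $(1+o(1))(T_{\rm sig}\wedge T_{\rm loc})$ by the corresponding mechanism. Theorem 3.1 follows the iterates for all later times. Theorem 4.1 verifies every hypothesis for a family of noiseless least squares problems in which $\mu_*$ has zero loss.

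Two estimates carry the proof. The first is a second-order expansion of the overlap, valid over the whole search phase (Proposition 5.8). The second is a coordinatewise bound on the sampling error along the trajectory (Proposition 5.5). A direct leave-one-out comparison would be amplified by the instability that ends the search. We avoid this by treating the few unstable variables as external controls and chaining over all control paths of bounded variation.

### 1.3. Further related literature

**1.3.1. Reuse of data.** The information exponent comes from the analysis of online SGD in [BGJ21]. The idea that reusing a batch transforms the labels, and can thereby bypass this exponent, is due to [DTA+24, LOSW24, ADK+24]; see also [FW26]. It is the mechanism behind our term $\mathsf bt/\phi$. Those works treat bounded time horizons, or algorithms that use each batch twice. Long-time results for full-batch methods at linear sample size appear in [KJW+26], for truncated quadratic links, and [MW26] derives thresholds for feature learning by full-batch gradient descent. Arguments based on uniform convergence, such as [BBSS22], need a sample size whose exponent grows with $k$. To our knowledge, the formula for $T_{\rm sig}$ is new even for Gaussian designs.

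**1.3.2. Non-Gaussian designs.** Universality of online SGD is studied in [BPZ23, GJ25, You26]. The last two papers prove that the iterates stay delocalized over short horizons, and give counterexamples with a localized initialization or a sparse signal. Non-universal fluctuations are also found in [GJ25]. Here both the signal and the initialization are delocalized. The cubic instability of the largest coordinate is classical in independent component analysis [HO97]. Its role in the localization of neural network weights, including the sign of the kurtosis, is studied in [IG22, LSG24].

**1.3.3. Non-monotonicity in the sample size.** In double descent [Nak19], the risk increases over a window near the interpolation threshold and then decreases again. The failure proved here holds for all larger sample sizes.

### 1.4. Organization

Section 2 describes the search phase, Section 3 the limit of the iterates, and Section 4 the least squares example. The corresponding proofs are in Sections 5–7. Appendix A states the standard tools that we use.

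### 1.5. Notation

Limits are taken as $n\to\infty$ with $\phi=\phi_n\to\infty$, at any rate unless one is specified. *With high probability* means with probability tending to one. The symbols $O$, $o$, $\lesssim$, $\asymp$ are uniform in the time and coordinate indices, with constants that may depend on the model and on $\eta$. Powers of vectors are coordinatewise. We write $e_j$ for the basis vectors and $P_j\equiv I_n-e_je_j^\top$. The variables $\mathsf Z,\mathsf Z'$ are independent standard normals, and $\mathsf Z_n\sim\mathcal N(0,I_n)$.

## 2. Main abstract results

### 2.1. Further notation and definitions

As in [Han25], let $\mathfrak S(x,z,\xi)\equiv\partial_1\mathsf L(x,\mathcal F(z,\xi))$. Our population quantities average over the errors, so we put $S(x,z)\equiv\mathbb E\,\mathfrak S(x,z,\xi_1)$. Define the null loss $\mathsf L_0$, up to a constant, and the function $\tau$ by

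$$\mathsf L_0'(x)\equiv\mathbb ES(x,\mathsf Z),\qquad\tau(\rho)\equiv\mathbb E\mathsf L_0''(\rho\mathsf Z).$$

The Gaussian theoretical gradient descent is the iteration $u\mapsto u-\eta G_{\mathsf Z}(u)$, where $G_{\mathsf Z}(u)\equiv\mathbb E\,\mathsf Z_nS(\langle\mathsf Z_n,u\rangle,\langle\mathsf Z_n,\mu_*\rangle)$.

### 2.2. Assumptions

**Assumption A.** The laws of $X_{11}$ and $\xi_1$, the function $\mathfrak S$, the step size $\eta$ and the integer $k$ do not depend on $n$. The initialization is independent of the data.

- **(A1)** The entries of $X$ are i.i.d., symmetric and sub-Gaussian with variance one. Either **(G)** they are Gaussian and $k\ge3$, or **(P)** $\kappa\equiv3-\mathbb EX_{11}^4>0$ and $k\ge6$.
- **(A2)** $\|\mu_*\|=1$ and $\|\mu_*\|_\infty\lesssim n^{-1/2}$. The function $\mathfrak S$ and each of its derivatives in $(x,z)$ are bounded, and $\eta\Lambda<1$ for $\Lambda\equiv\sup|\partial_1\mathfrak S|$.
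- **(A3)** $\mathbb E\,\partial_2^jS(x,\mathsf Z)=0$ for all $x$ and $1\le j<k$.
- **(A4)** The iteration $\rho\mapsto\rho(1-\eta\tau(\rho))$ started at $1$ converges to some $\beta\in(0,\infty)$, and the following constants are positive:

$$\mathsf h\equiv\mathbb E\mathsf L_0^{(4)}(\beta\mathsf Z),\qquad\mathsf c\equiv-\frac{\mathbb E\,\partial_1^{k-1}\partial_2^kS(\beta\mathsf Z,\mathsf Z')}{(k-1)!},\qquad\mathsf b\equiv\mathbb E\,\mathsf Z'\,(\mathfrak S\,\partial_1\mathfrak S)(\beta\mathsf Z,\mathsf Z',\xi_1).\tag{2.1}$$

**Remark 1.**

1. Case (P) includes Rademacher and uniform entries. In case (G), $\kappa=0$.
2. Condition (A3), together with $\mathsf c\ne0$, says that the information exponent is $k$.
3. Since $\tau(\beta)=0$ and $\tau'(\beta)=\beta\mathsf h$, the condition $\mathsf h>0$ is strict radial stability of the plateau. The same constant makes the large coordinates unstable when $\kappa>0$, so no separate instability assumption is needed.

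### 2.3. The search phase

**Definition 2.1.** Let $\theta_k\in(0,\infty)$ be the blow-up time of $y'(x)=y(x)^{k-1}+x$, $y(0)=0$. Set

$$T_{\rm sig}\equiv\frac{\theta_k}\eta\Big(\frac{\phi^{k-2}}{\mathsf c\,\mathsf b^{k-2}}\Big)^{\frac1{2k-3}}.$$

In case (P), also set

$$T_{\rm loc}\equiv\frac{3n}{2\eta\kappa\mathsf h\beta^2\log n},\qquad\phi_c\equiv\mathsf b\,\mathsf c^{\frac1{k-2}}\Big(\frac{3n}{2\theta_k\kappa\mathsf h\beta^2\log n}\Big)^{\frac{2k-3}{k-2}},$$

so that $T_{\rm sig}=T_{\rm loc}$ exactly at $\phi=\phi_c$. We distinguish two regimes.

- **(S)** Either (P) holds and $\limsup\phi/\phi_c<1$, or (G) holds and $\phi=o(n^{k-3/2})$.
- **(L)** (P) holds and $\liminf\phi/\phi_c>1$.

Let $J\equiv\arg\max_j|\mu_j^{(0)}|$, and define the end of the search phase by

$$t_\delta\equiv\min\{t:|\langle\mu^{(t)},\mu_*\rangle|\vee\|\mu^{(t)}\|_\infty\ge\delta\}.$$

**Theorem 2.2.** *Suppose Assumption A holds, in regime (S) or (L). There is a constant $C$ such that, for every sufficiently small fixed $\delta>0$, with high probability $|\|\mu^{(t_\delta)}\|-\beta|\le C\delta$ and the following hold.*

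1. *In regime (S),*
$$t_\delta=(1+o(1))T_{\rm sig},\qquad\langle\mu^{(t_\delta)},\mu_*\rangle\in[\delta,C\delta],\qquad\max_{t\le t_\delta}\|\mu^{(t)}\|_\infty=o(1).$$
2. *In regime (L),*
$$t_\delta=(1+o(1))T_{\rm loc},\qquad\operatorname{sgn}(\mu_J^{(0)})\,\mu_J^{(t_\delta)}\in[\delta,C\delta],\qquad\max_{t\le t_\delta}\big(|\langle\mu^{(t)},\mu_*\rangle|+\|P_J\mu^{(t)}\|_\infty\big)=o(1).$$

**Remark 2.**

1. The threshold $\phi_c$ does not depend on the step size.
2. Throughout (S), the search time increases with $\phi$ and is $o(n^{(k-2)/2})$. The Gaussian theoretical gradient descent therefore predicts the wrong order for the running time, even for a Gaussian design.
3. Regime (L) has no upper limit on $m$. With the sampling error set to zero, its proof also covers the theoretical gradient descent.
4. We make no claim for positive excess kurtosis, for $\mathsf b\le0$, or for non-Gaussian designs with $k\le5$.

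## 3. Long-time dynamics

After time $t_\delta$, each regime is governed by a two-dimensional recursion that does not depend on $n$. In (S) it is the Gaussian theoretical gradient descent. In (L) it is gradient descent on

$$U(a,s)\equiv\mathbb E\,\mathsf L_0(aX_{11}+s\mathsf Z),$$

where $a$ is the large coordinate and $s$ is the norm of the remaining ones. We ask that these recursions converge, for some $\delta_0>0$.

- **(N1)** The Gaussian theoretical gradient descent converges to $\mu_*$ from every $u$ with $0<\langle u,\mu_*\rangle\le\delta_0$ and $|\|u\|-\beta|\le\delta_0$. Moreover,
$$\varrho_*\equiv\min\{\mathbb E\,\partial_1S(\mathsf Z,\mathsf Z),\ \mathbb E\,\mathsf Z^2\partial_1S(\mathsf Z,\mathsf Z)\}>0.$$
- **(N2)** There is $a_*>0$ such that gradient descent on $U$ with step size $\eta$ converges to $(a_*,0)$ from every $(a,s)$ with $0<a\le\delta_0$ and $|s-\beta|\le\delta_0$. Moreover, $\nabla^2U(a_*,0)$ is positive definite.

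**Theorem 3.1.** *Suppose Assumption A holds. The following hold with high probability.*

1. *In regime (S), under (N1), the iterates converge to a limit $\mu^{(\infty)}$ with $\|\mu^{(\infty)}-\mu_*\|=o(1)$. If $\mathfrak S(z,z,\xi)\equiv0$, then $\mu^{(\infty)}=\mu_*$.*
2. *In regime (L), under (N2), the iterates converge to a strict local minimizer $\mu^{(\infty)}$ of the empirical loss, and*
$$\|\mu^{(\infty)}-\operatorname{sgn}(\mu_J^{(0)})a_*e_J\|+\sup_{t\ge0}|\langle\mu^{(t)},\mu_*\rangle|=o(1).$$

## 4. Application to regression

Consider noiseless, well-specified least squares:

$$Y_i=\varphi(\langle X_i,\mu_*\rangle),\qquad\mathsf L(x,y)=(\varphi(x)-y)^2/2.\tag{4.1}$$

Here $\mathfrak S=(\varphi(x)-\varphi(z))\varphi'(x)$, and (A3) holds when $\mathbb E\varphi^{(j)}(\mathsf Z)=0$ for $1\le j<k$. Using $\mathfrak S\,\partial_1\mathfrak S=\partial_1(\mathfrak S^2)/2$ and $\mathbb E\mathsf Z\varphi(\mathsf Z)=0$, we then have

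$$\mathsf c=\frac{\mathbb E\varphi^{(k)}(\beta\mathsf Z)\cdot\mathbb E\varphi^{(k)}(\mathsf Z)}{(k-1)!},\qquad\mathsf b=\frac{\mathbb E\mathsf Z\varphi(\mathsf Z)^2\cdot\mathbb E\mathsf Z\varphi'(\beta\mathsf Z)^2}{2\beta}.\tag{4.2}$$

**Theorem 4.1.** *For every $k\ge6$ there is a trigonometric polynomial $\varphi$ with the following property. Fix $\eta\in(0,1/\Lambda)$ and $\varepsilon\in(0,1)$, let $\mu_*$ be as in (A2), and put $m_c\equiv n\phi_c$. Then the following hold with high probability for (4.1).*

1. *For the Rademacher design with $n\ll m\le(1-\varepsilon)m_c$, we have $\mu^{(t)}\to\mu_*$ as $t\to\infty$.*
2. *For the Rademacher design with $m\ge(1+\varepsilon)m_c$, the iterates converge to a point within $o(1)$ of $\pm a_*e_J$, and $\sup_t|\langle\mu^{(t)},\mu_*\rangle|=o(1)$.*
3. *For the Gaussian design with $n\ll m\ll n^{k-1/2}$, we have $\mu^{(t)}\to\mu_*$.*

For instance, $n\log\log n$ Rademacher samples give exact recovery, and $n^4$ Rademacher samples give none. With $n^4$ Gaussian samples, recovery is again exact. The link is designed so that (N1) and (N2) can be checked by hand. The statement is asymptotic, and its constants are not meant to be of practical size.

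## 5. Proofs for Section 2

### 5.1. The population gradient

Let $G(u)\equiv\mathbb E\,X_1S(\langle X_1,u\rangle,\langle X_1,\mu_*\rangle)$. For a function $f(x,z)$, write $\mathbb E_Xf$ for its expectation at $(\langle X_1,u\rangle,\langle X_1,\mu_*\rangle)$, and $\mathbb E_{\mathsf Z}f$ for the Gaussian counterpart. Put $\rho\equiv\|u\|$, $\alpha\equiv\langle u,\mu_*\rangle$ and $\tilde S(x,z)\equiv S(x,z)-\mathsf L_0'(x)$.

At fixed $\rho$, Gaussian integration by parts gives $\partial_\alpha\mathbb E_{\mathsf Z}f=\mathbb E_{\mathsf Z}\partial_1\partial_2f$. Taylor expansion at $\alpha=0$ and (A3) therefore yield, uniformly in a shift $a\in\mathbb R$,

$$|\mathbb E_{\mathsf Z}\,\partial_1^i\partial_2^j\tilde S(a+\cdot\,,\cdot)|\lesssim|\alpha|^{k-j}\quad(0\le j\le k),\qquad\mathbb E_{\mathsf Z}\partial_2S=-\mathsf c\,\alpha^{k-1}\big(1+O(|\alpha|+|\rho-\beta|)\big).\tag{5.1}$$

**Lemma 5.1.** *Let $A(u)\equiv\mathbb E_X\partial_1S$ and $B(u)\equiv\mathbb E_X\partial_2S$. Uniformly for $(1\wedge\beta)/2\le\rho\le2(1\vee\beta)$,*

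$$G(u)=A(u)u+B(u)\mu_*-(\kappa\mathsf h/6)\,u^3+R(u),$$

*where*

$$\begin{aligned}A(u)&=\tau(\rho)+O(|\alpha|^k+\kappa\|u\|_4^4),\\B(u)&=-\mathsf c\,\alpha^{k-1}\big(1+O(|\alpha|+|\rho-\beta|)\big)+O\big(\kappa\|u\|_4^4(|\alpha|+\|u\|_\infty^2)\big),\\|R_j(u)|&\lesssim\kappa(|u_j|+n^{-1/2})^3\big(|\rho-\beta|+|\alpha|^{k-3}+\|u\|_\infty^2\big).\end{aligned}$$

*Proof.* Case (G) follows from integration by parts and (5.1). In case (P), let $r_j\equiv|u_j|+n^{-1/2}$ and $\mathcal D_j\equiv u_j\partial_1+\mu_{*,j}\partial_2$. Since $\rho\asymp1$, we have $\|r\|_p\asymp\|u\|_p$ for $p\ge2$. Taylor expansion in the symmetric variable $X_{1j}$ gives

$$G_j(u)=\mathbb E_X\mathcal D_jS-(\kappa/6)\,\mathbb E_X\mathcal D_j^3S+O(r_j^5).\tag{5.2}$$

For $f$ with bounded derivatives, replace the entries of $X_1$ by Gaussians one at a time. The $j$th replacement changes the expectation by $(\kappa/24)\mathbb E\mathcal D_j^4f+O(r_j^6)$, where the expectation is taken at the hybrid vector with its $j$th entry deleted. Summing gives $\mathbb E_Xf=\mathbb E_{\mathsf Z}f+O(\|u\|_4^4)$.

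The same argument shows that the hybrid expectation of any derivative of $f$ differs from the Gaussian one by $O(r_j^2+\|u\|_4^4)=O(\|u\|_\infty^2)$. Hence

$$\mathbb E_Xf=\mathbb E_{\mathsf Z}f-\frac\kappa{24}\sum_j\mathbb E_{\mathsf Z}\mathcal D_j^4f+O(\|u\|_4^4\|u\|_\infty^2).$$

Apply the first comparison and (5.1) to $\partial_1S$ and to the third derivatives in (5.2). Apply the second to $\partial_2S$. Each term of $\mathcal D_j^4\partial_2S$ has between one and five derivatives in $z$. As $k\ge6$, its Gaussian expectation is $O(r_j^4|\alpha|)$. ∎

The next lemma allows one coordinate to be large. Let $\hat A(a,s)\equiv\mathbb E\mathsf L_0''(aX_{11}+s\mathsf Z)$, so that $\partial_sU=s\hat A$.

**Lemma 5.2.** *Let $u=ae_j+u'$ have bounded norm, with $u_j'=0$. Put $s\equiv\|u'\|$ and $\zeta\equiv\|u'\|_\infty+|\langle u',\mu_*\rangle|$. Then*

$$\|G(u)-\partial_aU(a,s)e_j-\hat A(a,s)u'\|\lesssim\zeta^2+n^{-1/2}.$$

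*Moreover, $\hat A=\tau(s)+O(a^2)$ and $\partial_aU=a\hat A-(\kappa/6)a^3\big(\mathsf h+O(a^2+|s-\beta|)\big)$.*

*Proof.* Replacing $\mu_*$ by $P_j\mu_*/\|P_j\mu_*\|$ changes $G(u)$ by $O(n^{-1/2})$. For a unit vector $y$, replace the entries $X_{1i}$, $i\ne j$, by Gaussians in $\mathbb E\langle X_1,y\rangle S$. This costs

$$O\Big(\sum_{i\ne j}(r_i^4+|y_i|r_i^3)\Big)=O(\zeta^2+n^{-1}).$$

Now integrate by parts in the Gaussian entries. By (5.1), applied conditionally on $X_{1j}$, the terms involving $\tilde S$ are $O(\zeta^{k-1})$. The terms involving $\mathsf L_0'$ are those in the statement. The last two formulas follow from Taylor expansion, as in (5.2). ∎

### 5.2. The sampling error

Write $g\equiv\mu^{(0)}$, $\omega\equiv\|g\|_\infty$ and $\ell\equiv(\log\phi/\phi)^{1/2}$. With high probability,

$$\begin{gathered}\omega^2=(2+o(1))\frac{\log n}n,\qquad|\|g\|-1|\le\omega,\qquad\|g^2\|\lesssim n^{-1/2},\qquad\|g^3\|\lesssim n^{-1},\\\max_{j\ne J}g_j^2\le(1-\log^{-2}n)\,\omega^2.\end{gathered}\tag{5.3}$$

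The last bound holds because the gap between the two largest values of $ng_j^2$ converges in law to a positive random variable. Define

$$W(u,u')\equiv\frac1m\sum_i(\mathrm{id}-\mathbb E)\,X_i\,\mathfrak S(\langle X_i,u\rangle,\langle X_i,u'\rangle,\xi_i),$$

and put $W(u)\equiv W(u,\mu_*)$, $V(u)\equiv\nabla_u\langle\mu_*,W(u)\rangle$ and $w\equiv W(\beta g)$. The empirical gradient is $G+W$.

**Lemma 5.3.** *With high probability, the following hold on any ball of fixed radius.*

1. *$\|w\|+\|V(\beta g)\|\lesssim\phi^{-1/2}$, $\ \|w\|_\infty\lesssim\omega\phi^{-1/2}$, and $\langle V(\beta g),w\rangle=(\mathsf b+o(1))/\phi$.*
2. *$W(\cdot,\cdot)$ is $O(\ell)$-Lipschitz and has norm $O(\ell)$.*
3. *$\|V(u)-V(\beta g)\|\lesssim\ell\|u-\beta g\|+\ell^2$.*

*Proof.* Condition on $g$.

(1) Both vectors are averages of i.i.d. centered vectors $X_iF_i-\mathbb EX_iF_i$, with $F\in\{\mathfrak S,z\,\partial_1\mathfrak S\}$. Their covariance matrices have bounded operator norm. For any two choices $F,F'$, the inner product of the averages has mean $\phi^{-1}(\mathbb EF_1F_1'+o(1))$ and variance $O(n^2/m^3+n/m^2)=o(\phi^{-2})$. The pair $(\langle X_1,\beta g\rangle,\langle X_1,\mu_*\rangle)$ converges in law to $(\beta\mathsf Z,\mathsf Z')$. Chebyshev's inequality now gives the first and third claims. The second follows from Hoeffding's inequality and a union bound.

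(2) The derivatives of $W$ are the matrices $m^{-1}\sum_i(\mathrm{id}-\mathbb E)X_iX_i^\top\partial_a\mathfrak S$, $a=1,2$. Apply Bernstein's inequality to their quadratic forms, with a union bound over a $1/4$-net of unit vectors $y$ and a $\phi^{-2}$-net of arguments. This bounds their norms by $O(\ell)$ on the net.

Moving to an arbitrary argument changes the $i$th weight by $O(d_i\wedge1)$, where $\sum_id_i^2\lesssim m\phi^{-4}$ because $\|X\|_{\rm op}\lesssim\sqrt m$. At most $n$ indices have $d_i>\phi^{-1}$. By a union bound over $\binom mn\le(e\phi)^n$ subsets, every submatrix formed by $n$ rows has squared norm $O(n\log\phi)$. Thus

$$m^{-1}\sum_i(d_i\wedge1)\langle X_i,y\rangle^2\lesssim\ell^2,$$

while the expectation changes by $O(\phi^{-2})$. The norm bound follows from the Lipschitz bound and (1).

(3) For fixed $u$ and unit $y$, the summands of $\langle y,V(u)-V(\beta g)\rangle$ have $p$th absolute moments at most $C^pp!\,\|u-\beta g\|^2$ for $p\ge2$. Bernstein's inequality gives the claim on the same net. The discretization error is $O(\phi^{-1})$, since Hölder's inequality gives

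$$\frac1m\sum_i|\langle X_i,\mu_*\rangle\langle X_i,y\rangle|(d_i\wedge1)\lesssim\Big(\frac1m\sum_id_i^2\Big)^{1/4}.\qquad∎$$

We work on these events from now on.

### 5.3. Rescaling and a stopping time

Let $T\equiv T_{\rm sig}$ in (S) and $T\equiv T_{\rm loc}$ in (L). Put $\epsilon\equiv T^{-1/(2k-4)}$ and $\bar\epsilon\equiv\epsilon\sqrt{\log T}$. In both regimes $\phi\gtrsim T^2/\epsilon^2$. Consequently,

$$T\phi^{-1/2}\lesssim\epsilon,\quad T\ell\lesssim\bar\epsilon\to0,\quad\epsilon^2\sqrt n\to\infty;\qquad\text{in case (P):}\quad T\omega^2\lesssim1,\quad\epsilon\gtrsim n^{-1/8}.\tag{5.4}$$

In particular $\langle g,\mu_*\rangle=o(\epsilon^2)$ with high probability. We write $o_*$ for $o((\log T)^{-1/2})$, so that $\bar\epsilon\,o_*=o(\epsilon)$. The quantities $\omega$, $\ell$, $\bar\epsilon$ and all positive powers of $\epsilon$ are $o_*$. So is $T/n$ in case (P).

Let $y_n$ solve

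$$y_n'(x)=\eta\mathsf c\,y_n(x)^{k-1}+\mathsf b_nx,\qquad y_n(0)=0,\qquad\mathsf b_n\equiv\mathsf b\eta^2T^2/(\phi\epsilon^2).\tag{5.5}$$

By scaling, its blow-up time is $T_{\rm sig}/T$. In (S), the function $y_n$ does not depend on $n$.

Fix $\vartheta\in(0,1/(40k))$ so small that, for large $n$, we have $T\le(1-\vartheta)T_{\rm loc}$ in (S) under (P), and $T_{\rm sig}\ge(1+\vartheta)T$ in (L). In (L), monotonicity in $\mathsf b_n$ gives a constant $K$ with $y_n\le K-1$ on $[0,1+\vartheta/2]$. Let $M\equiv2\sqrt{3/\vartheta}$.

Set $I\equiv\emptyset$ in (S) and $I\equiv\{j:g_j^2>(1-\vartheta)\omega^2\}$ in (L). Let $Q$ be the coordinate projection onto $I^c$. By Markov's inequality, with high probability

$$d\equiv|I|+1\le\epsilon^{-1/10}.$$

We next remove the part of the gradient that is parallel to the iterate, a device also used in [You26]. Write $\rho_t,\alpha_t,A_t,B_t$ for the values at $\mu^{(t)}$, and define

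$$\Pi_t\equiv\prod_{s<t}(1-\eta A_s)>0,\quad v_t\equiv\frac{\mu^{(t)}}{\Pi_t},\quad p_t\equiv-\frac{\eta B_t}{\Pi_{t+1}},\quad\gamma\equiv\frac{\eta\kappa\mathsf h}6,\quad\Gamma_t\equiv\gamma\sum_{s<t}\Pi_s^2.$$

Then (1.2) takes the form

$$v_{t+1}=v_t+p_t\mu_*+\gamma\Pi_t^2v_t^3-\eta\Pi_{t+1}^{-1}W(\mu^{(t)})+\mathsf r_t.\tag{5.6}$$

Whenever Lemma 5.1 applies and $\Pi_t\asymp1$,

$$|\mathsf r_{t,j}|\lesssim\kappa(|v_{t,j}|+n^{-1/2})^3\varsigma_t,\qquad\varsigma_t\equiv|\rho_t-\beta|+|A_t|+|\alpha_t|^{k-3}+\|v_t\|_\infty^2.\tag{5.7}$$

We measure progress by

$$f_t\equiv|\alpha_t|^{k-1}+\kappa\|(\mu^{(t)})^3\|+\ell,\qquad F_t\equiv\sum_{s<t}f_s,\qquad N_t\equiv\epsilon^2+\max_{s<t}|\alpha_s|+\sum_{s<t}|\alpha_s|^{k-1}.$$

Let $\delta_1$ be a small constant. Implicit constants below may depend on $\vartheta$, but not on $\delta_1$. Let $\sigma$ be the first time $t$ at which one of the following fails.

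- **(B1)** $t\le(1+\vartheta/4)T$.
- **(B2)** $F_{t+1}\le\delta_1$.
- **(B3)** In case (P): $\|Qv_t\|_\infty\le M\omega$ and $\|v_t\|_\infty\le\epsilon^{3/4}$.
- **(B4)** In regime (L): $|\alpha_t|\le K\epsilon^2$.

**Lemma 5.4.** *There is $\lambda\in(0,1)$ such that, for $\delta_1$ small and all $t\le\sigma$, Lemma 5.1 applies at $\mu^{(t)}$, $\Pi_t\asymp1$, and*

$$|\rho_t-\beta|\lesssim\lambda^t+\sum_{s<t}\lambda^{t-s}f_s,\qquad\sum_{s<t}(|\rho_s-\beta|+|A_s|)\lesssim1,\qquad\sum_{s<t}\|v_{s+1}-v_s\|\lesssim F_t,\tag{5.8}$$

$$|\Pi_t-\beta|+\|\mu^{(t)}-\beta g\|\lesssim\lambda^t+F_t+\omega,\qquad\sum_{s<t}|p_s|\lesssim N_t\lesssim\delta_1.\tag{5.9}$$

*In case (P), also $2\Gamma_t\|Qg\|_\infty^2\le1-\vartheta/3$, and*

$$\sum_{s<t}\varsigma_s\lesssim T^{2/5},\qquad\sum_{s<t}\|v_s\|_\infty\lesssim T^{2/3},\qquad\sum_{s<t}\|v_s\|_4^4\|v_s\|_\infty^2=o(\epsilon^2).\tag{5.10}$$

*Proof.* We have $\|u\|_4^4\le\|u\|\|u^3\|$, so Lemmas 5.1 and 5.3 give

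$$\rho_{s+1}=\rho_s(1-\eta\tau(\rho_s))+O(f_s).$$

The unperturbed map has derivative $1-\eta\mathbb E\mathsf Z^2\mathsf L_0''(\rho\mathsf Z)>0$, which equals $1-\eta\beta^2\mathsf h<1$ at $\beta$. Its orbit from $1$ is therefore monotone, and reaches a contracting neighborhood of $\beta$ in a fixed number of steps. For small $\delta_1$, the perturbed orbit does the same and stays there. This proves the first bound in (5.8).

The second follows from $|A_s|\lesssim|\rho_s-\beta|+f_s$. Since $\eta|A_s|\le\eta\Lambda<1$, it implies $\Pi_t\asymp1$. Then (5.6) gives $\|v_{s+1}-v_s\|\lesssim f_s$, which is the third bound. The first bound in (5.9) follows from $\Pi_t=\rho_t/\|v_t\|$. We also obtain $|\alpha_t|\lesssim|\alpha_0|+F_t$, so $N_t\lesssim\delta_1$.

In case (P), we have $2\gamma\beta^2T_{\rm loc}\omega^2\to1$. Thus $2\gamma\beta^2T\|Qg\|_\infty^2\le1-\vartheta+o(1)$ in both regimes, and the bound on $\Gamma_t$ follows for small $\delta_1$.

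The first two bounds in (5.10) follow from (5.8) and Hölder's inequality, because $\sum_{s<t}(|\alpha_s|^{k-1}+\|v_s\|_\infty^3)\lesssim1$ and $k\ge6$. In the same way $\sum_{s<t}\|v_s\|_\infty^2\lesssim T^{1/3}$. By (B3), $\|v_s\|_4^4\lesssim\omega^2+\sqrt d\,\epsilon^{3/4}\|v_s^3\|$. The last sum in (5.10) is therefore $O(\omega^2T^{1/3}+\sqrt d\,\epsilon^{9/4})=o(\epsilon^2)$. The bound on $\sum|p_s|$ now follows from the formula for $B$. ∎

### 5.4. Coordinates of the sampling error

**Proposition 5.5.** *In case (P), with high probability, for all $t<\sigma$ and $j\in[n]$,*

$$|W_j(\mu^{(t)})|\lesssim\ell\Big(\sqrt d\,\omega+\max_{s\le t}|v_{s,j}|\Big).$$

*Proof.* We use a leave-one-out comparison, in the spirit of [CCFM19, Han25], with a column of $X$ left out. Condition on $g$.

**(Step 1).** Let $\mathcal E\equiv\operatorname{span}(\mu_*,e_i:i\in I)$, which has dimension at most $d$. Decompose $v_s=x_s+y_s$, where

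$$x_s\equiv(I_n-Q)v_s+\Big(\sum_{r<s}p_r\Big)Q\mu_*\in\mathcal E.$$

Let $\chi$ clip each coordinate to $[-M\omega,M\omega]$ and then cube it. This map is $O(1/T)$-Lipschitz. We have $y_0=Qg$ and, for $s<\sigma$,

$$y_{s+1}=y_s+Q\big[\gamma\Pi_s^2\chi(x_s+y_s)-\eta\Pi_{s+1}^{-1}W(\mu^{(s)})+\mathsf r_s\big].$$

Let $\mathcal C_t$ be the class of sequences $c=(c_s)_{s\le t}$ in $\{x\in\mathcal E:\|x\|\le C\}\times[1/C,C]^2$ with total variation at most $C$. By Lemma 5.4, for a suitable constant $C$ the true sequence $(x_s,\Pi_s,\Pi_{s+1})_{s\le t}$ lies in $\mathcal C_t$. Equip this class with the metric

$$\mathsf d(c,c')\equiv\|c_t-c_t'\|+T^{-1}\sum_{s<t}\|c_s-c_s'\|.$$

Making $(c_s)_{s<t}$ constant on blocks of length $\lceil rT\rceil$ moves $c$ by $O(r)$. Hence the covering numbers satisfy $\log\mathcal N(r)\lesssim(d/r)\log(2/r)$ for $r\le1$.

**(Step 2).** For an arbitrary $c\in\mathcal C_t$, written as $c_s=(x_s,\pi_s,\pi_s')$, define $y_0^{[j]}\equiv QP_jg$ and

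$$\begin{aligned}u_s^{[j]}&\equiv\operatorname{Proj}\big(\pi_sP_j(x_s+y_s^{[j]})\big),\\y_{s+1}^{[j]}&\equiv y_s^{[j]}+QP_j\big[\gamma\pi_s^2\chi(x_s+y_s^{[j]})-(\eta/\pi_s')W(u_s^{[j]},P_j\mu_*)\big].\end{aligned}$$

Here $\operatorname{Proj}$ is the projection onto the ball of radius $2(1\vee\beta)$. For fixed $c$, these vectors do not depend on the $j$th column of $X$.

Let $\Omega_j$ be the event that $\|XP_j\|_{\rm op}\le C\sqrt m$, and that $u\mapsto P_jW(P_ju,P_j\mu_*)$ is $C\ell$-Lipschitz and bounded by $C\ell$ on this ball. This event does not depend on the $j$th column either. By Lemma 5.3, with high probability all the $\Omega_j$ hold.

On $\Omega_j$, the increments of the recursion have linear growth and local Lipschitz constants of order $1/T$. Gronwall's inequality shows that $y_s^{[j]}$ stays bounded and that

$$\|u_t^{[j]}(c)-u_t^{[j]}(c')\|\lesssim\mathsf d(c,c').$$

Consider

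$$\Xi(c)\equiv W_j(u_t^{[j]}(c),P_j\mu_*)=\frac1m\sum_iX_{ij}\,\mathfrak S\big(\langle X_i,u_t^{[j]}(c)\rangle,\langle X_i,P_j\mu_*\rangle,\xi_i\big).$$

Given the other columns and the errors, on $\Omega_j$ this process has sub-Gaussian increments of size $O(m^{-1/2}\mathsf d)$. Its value at any one point is sub-Gaussian of size $O(m^{-1/2})$. The entropy integral from Step 1 is $O(\sqrt d)$. Dudley's inequality and a union bound over the $O(n^2)$ pairs $(j,t)$ give

$$\sup_{c\in\mathcal C_t}|\Xi(c)|\lesssim m^{-1/2}\big(\sqrt d+\sqrt{\log n}\big)\lesssim\ell\sqrt d\,\omega.\tag{5.11}$$

**(Step 3).** Since (5.11) is uniform, we may take $c$ to be the true sequence. Put $\mathsf e_s\equiv\|P_jy_s-y_s^{[j]}\|$. Then $\|\mu^{(s)}-u_s^{[j]}\|\lesssim\mathsf e_s+|v_{s,j}|$, and Lemma 5.3(2) gives

$$\mathsf e_{s+1}\le(1+C/T)\mathsf e_s+C\ell(|v_{s,j}|+n^{-1/2})+\|Q\mathsf r_s\|.$$

By (5.7) and (5.10), $\sum_{s<\sigma}\|Q\mathsf r_s\|\lesssim\omega^2T^{2/5}=o(\omega)$. Hence $\mathsf e_t\lesssim\omega+\max_{s\le t}|v_{s,j}|$. Finally,

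$$|W_j(\mu^{(t)})-\Xi(c)|\lesssim\ell(\mathsf e_t+|v_{t,j}|+n^{-1/2}).\qquad∎$$

### 5.5. Coordinates of the iterates

Let $\Psi_\Gamma(x)\equiv x(1-2\Gamma x^2)^{-1/2}$ be the flow of $\dot x=x^3$, applied coordinatewise. Define

$$\bar v_t\equiv\Psi_{\Gamma_t}(Qg),\qquad\Delta_t\equiv Qv_t-\bar v_t,\qquad D_{t,s}\equiv Q\operatorname{diag}\big(\Psi'_{\Gamma_t}(Qg)/\Psi'_{\Gamma_{s+1}}(Qg)\big).$$

For $s<t\le\sigma$, Lemma 5.4 gives $|\bar v_{t,j}|\le(M/2)|g_j|$ and $\|D_{t,s}\|_{\rm op}\lesssim1$.

In (5.6), write $x+\gamma\Pi_s^2x^3=\Psi_{\gamma\Pi_s^2}(x)+O(|x|^5)$ and expand to first order around $\bar v_s$. Iterating the resulting linear recursion gives

$$\Delta_t=\sum_{s<t}D_{t,s}\big[p_s\mu_*-\eta\Pi_{s+1}^{-1}W(\mu^{(s)})+\mathsf r_s'\big],\tag{5.12}$$

where $\mathsf r_s'$ is supported on $I^c$ and

$$|\mathsf r_{s,j}'|\lesssim(|v_{s,j}|+n^{-1/2})^3\varsigma_s+\omega\Delta_{s,j}^2.\tag{5.13}$$

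In case (G), (5.12) holds with $\bar v_t=g$, $D_{t,s}=I_n$ and $\mathsf r_s'=0$.

**Lemma 5.6.** *For $t\le\sigma$ we have $\|\Delta_t\|\lesssim N_t+\bar\epsilon$. In case (G), $\|v_t\|_\infty=o(1)$. In case (P), $\|\Delta_t\|_\infty=o(\omega)$, so the first part of (B3) holds at time $\sigma$ as well.*

*Proof.* Case (G) is immediate from (5.12) and (5.9). In case (P), the first term of (5.13) has Euclidean norm $O(\omega^2\varsigma_s)$, which sums to $o(\omega)$. The second is $O(|\Delta_{s,j}|/T)$ by (B3), and is absorbed by Gronwall's inequality. The other two terms of (5.12) sum to $O(N_t+\bar\epsilon)$ in Euclidean norm. By Proposition 5.5, they sum to $O(n^{-1/2}+\bar\epsilon\sqrt d\,\omega)=o(\omega)$ in each coordinate. ∎

**Lemma 5.7.** *In regime (L), for $j\in I$ and $t\le\sigma$, the coordinate $v_{t,j}$ has the sign of $g_j$, and*

$$|v_{t,j}|\le2\epsilon^{3/4},\qquad\sum_{s<t}|v_{s,j}|^3\lesssim\epsilon^{3/4},\qquad v_{t,j}^{-2}=g_j^{-2}-2\Gamma_t+O(\epsilon^{1/2}\omega^{-2}).\tag{5.14}$$

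*Consequently, $\|P_Jv_t\|_\infty\lesssim\omega\log n$.*

*Proof.* By (B4), $N_\sigma\lesssim\epsilon^2$. Thus $\iota_s\equiv|p_s|+\ell\sqrt d$ satisfies $\sum_{s<\sigma}\iota_s\lesssim\epsilon^{1/2}$. Take $g_j>0$; the other case is identical. As long as $v_{s,j}\ge\frac12\max_{r\le s}|v_{r,j}|$, equation (5.6) and Proposition 5.5 give

$$v_{s+1,j}/v_{s,j}=1+\big(\gamma\Pi_s^2+O(\varsigma_s)\big)v_{s,j}^2+O(\iota_s).\tag{5.15}$$

By (B3), (B4) and (5.8), $\varsigma_s\lesssim\lambda^s+o(1)$. The coefficient of $v_{s,j}^2$ is therefore bounded below by a positive constant after a fixed number of steps. It follows that the negative parts of the relative increments sum to $o(1)$. By induction, the proviso holds up to time $\sigma$.

The first bound in (5.14) follows from (B3) and (5.15). For the second, multiply (5.15) by $v_{s,j}$ and sum. For the third, (5.15) and $v_{s,j}\gtrsim\omega$ give

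$$v_{s+1,j}^{-2}=v_{s,j}^{-2}-2\gamma\Pi_s^2+O(\varsigma_s+\iota_s\omega^{-2}),$$

which we sum using (5.10).

For $j\in I\setminus\{J\}$, subtract the formula for $J$ and use the gap in (5.3). This gives $v_{t,j}^{-2}\ge\frac12\omega^{-2}\log^{-2}n$. Coordinates outside $I$ are covered by Lemma 5.6. ∎

In case (P), the two lemmas give

$$\sum_{s<t}\|v_s^3\|\lesssim T\|g^3\|+o(1)\max_{s<t}\|\Delta_s\|+d\epsilon^{3/4}=o(N_t)+o_*.\tag{5.16}$$

In all cases, then, for $t\le\sigma$,

$$F_t=\sum_{s<t}|\alpha_s|^{k-1}+o(N_t)+o_*,\qquad|\Pi_t-\beta|+\|\mu^{(t)}-\beta g\|\lesssim\lambda^t+N_t+o_*.\tag{5.17}$$

### 5.6. The overlap equation

**Proposition 5.8.** *With high probability, uniformly for $t\le\sigma$,*

$$\frac\beta{\Pi_t}\alpha_t=\eta\mathsf c\sum_{s<t}\big(1+O(\lambda^s+N_t)\big)\alpha_s^{k-1}+\frac{\mathsf b\eta^2t^2}{2\phi}+o(N_t).\tag{5.18}$$

*Proof.* **(Step 1).** We first identify the leading part of $\Delta_t$. In case (P), the diagonal entries of $D_{t,s}-I_n$ are $O(Tg_j^2)$ outside $I$ and $-1$ on $I$. Hence

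$$\|(D_{t,s}-I_n)y\|\lesssim(Tn^{-1/2}+\sqrt d)\|y\|_\infty.$$

So in both cases,

$$\|D_{t,s}\mu_*-\mu_*\|=o_*,\qquad\|D_{t,s}w-w\|=o(\phi^{-1/2}).\tag{5.19}$$

By Lemma 5.3, (5.17) and (5.19),

$$\sum_{s<t}\big\|\Pi_{s+1}^{-1}D_{t,s}W(\mu^{(s)})-\beta^{-1}w\big\|\lesssim\ell+\bar\epsilon(N_t+o_*)+o(\epsilon)=o(\epsilon+N_t).$$

Also $\sum_{s<t}\|\mathsf r_s'\|=o(\epsilon^2)+o(\max_{s<t}\|\Delta_s\|)$, by Lemma 5.6. Insert these bounds in (5.12) and absorb the last term. We obtain

$$\|\Delta_t+\eta t\beta^{-1}w\|\lesssim N_t+o(\epsilon),\qquad\|\Delta_t\|\lesssim\epsilon+N_t.\tag{5.20}$$

**(Step 2).** We claim that, with high probability, for all $s<t\le\sigma$,

$$|\langle D_{t,s}\mu_*,W(\Pi_s\bar v_s)\rangle|\lesssim\ell\omega,\qquad\langle\mu_*,\bar v_t\rangle=o(\epsilon^2).\tag{5.21}$$

Given $g$, the vectors $D_{t,s}\mu_*$, $\Pi_s\bar v_s$ and $\bar v_t$ are Lipschitz functions of the four scalars $\Gamma_t,\Gamma_{s+1},\Gamma_s,\Pi_s$. The range allowed by Lemma 5.4 has a $1/n$-net of polynomial size. On the net, the first bound follows from Hoeffding's inequality. It extends off the net by Lemma 5.3(2).

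For the second bound in case (P), condition on $(|g_j|)_j$ and apply Hoeffding's inequality to the signs, on the same net. This gives $O(\omega)=o(\epsilon^2)$. In case (G), the quantity is $\langle\mu_*,g\rangle$.

**(Step 3).** We have $|\langle\mu_*,(I_n-Q)v_t\rangle|\lesssim\sqrt{|I|/n}=o(\epsilon^2)$. Thus

$$\alpha_t/\Pi_t=\langle\mu_*,\Delta_t\rangle+o(\epsilon^2).$$

We treat the three terms of (5.12) in turn.

The remainder vanishes in case (G). In case (P), it contributes at most a constant times

$$\omega^2T^{2/5}+Tn^{-1/2}\omega(\epsilon+N_t)^2=o(N_t),$$

because $\|D_{t,s}\mu_*\|_\infty\lesssim n^{-1/2}$ and $Tn^{-1/2}\omega\lesssim(\log n)^{-1/2}$.

The terms $p_s\mu_*$ contribute $\sum_{s<t}p_s+o(N_t)$, by (5.19). By (5.16), $\kappa\sum_{s<t}\|v_s\|_4^4=o(1)$. Lemma 5.1, (5.10) and (5.17) then show that $\beta\sum_{s<t}p_s$ equals the first term on the right of (5.18), up to $o(N_t)$.

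It remains to evaluate $-\eta\sum_{s<t}\Pi_{s+1}^{-1}\langle D_{t,s}\mu_*,W(\mu^{(s)})\rangle$. We make four replacements.

- Replace $\mu^{(s)}$ by $\Pi_sQv_s$. This is needed only in (L). By (5.10), it costs $O(\ell\sqrt d\,T^{2/3})=O(\bar\epsilon\sqrt d\,T^{-1/3})=o(\epsilon^2)$.
- Subtract $W(\Pi_s\bar v_s)$ from $W(\Pi_sQv_s)$. By (5.21), this costs $O(\bar\epsilon\omega)=o(\epsilon^2)$.
- Replace $D_{t,s}\mu_*$ by $\mu_*$. By (5.19), (5.20) and the Lipschitz bound for $W$, this costs $o_*\bar\epsilon(\epsilon+N_t)=o(N_t)$.
- By the mean value theorem, the inner product is now $\Pi_s\langle V(\tilde u_s),\Delta_s\rangle$, where $\|\tilde u_s-\beta g\|\lesssim\lambda^s+N_t+o_*$. Replace $V(\tilde u_s)$ by $V(\beta g)$. By Lemma 5.3(3), this costs $O\big((\ell+\bar\epsilon N_t+\bar\epsilon\,o_*)(\epsilon+N_t)\big)=o(N_t)$.

Since $\sum_{s<t}|\Pi_s/\Pi_{s+1}-1|\lesssim1$, the estimate (5.20) and Lemma 5.3(1) show that what remains is

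$$-\eta\sum_{s<t}\frac{\Pi_s}{\Pi_{s+1}}\langle V(\beta g),\Delta_s\rangle=\frac{\eta^2t^2}{2\beta}\langle V(\beta g),w\rangle+o(N_t)=\frac{\mathsf b\eta^2t^2}{2\beta\phi}+o(N_t).$$

Multiplying the three contributions by $\beta$ proves (5.18). ∎

### 5.7. Proof of Theorem 2.2

**(Step 1).** Fix $x_0<1$ in (S), and take $x_0=1+\vartheta/2$ in (L). Then $y_n$ is bounded on $[0,x_0]$, uniformly in $n$. As long as $|\alpha_s|/\epsilon^2$ has not exceeded this bound by more than one, we have $N_t\lesssim\epsilon^2$. The right side of (5.18) is then $o(\epsilon^2)$ for $t\le\sqrt T$, while $\Pi_t=\beta+o(1)$ for $t\ge\sqrt T$. Therefore

$$\frac{\alpha_t}{\epsilon^2}=\frac{\eta\mathsf c}T\sum_{s<t}\Big(\frac{\alpha_s}{\epsilon^2}\Big)^{k-1}+\frac{\mathsf b_n}2\Big(\frac tT\Big)^2+o(1).$$

This is a discretization of (5.5). By Gronwall's inequality and induction,

$$\alpha_t=\epsilon^2\big(y_n(t/T)+o(1)\big),\qquad t\le\sigma\wedge x_0T.\tag{5.22}$$

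At these times $F_{t+1}=o(1)$, by (5.17) and Lemmas 5.6 and 5.7. So (B2) holds.

**(Step 2).** Consider regime (S). Condition (B3) never fails, by Lemma 5.6. Step 1 thus gives $\sigma>x_0T$ for each fixed $x_0<1$. Put $H_t\equiv\epsilon^2+\sum_{s<t}|\alpha_s|^{k-1}$. We claim that

$$\alpha_t>0\quad\text{and}\quad\alpha_t\asymp H_t,\qquad T/2\le t\le\sigma.\tag{5.23}$$

We argue by induction on $t$. By (5.22), $-o(\epsilon^2)\le\alpha_s\lesssim\epsilon^2$ for $s\le T/2$. Together with the induction hypothesis, this gives $N_t\lesssim H_t$. For small $\delta_1$, all but a fixed number of the factors $1+O(\lambda^s+N_t)$ in (5.18) lie in $[1/2,2]$. The exceptional terms, and those with $\alpha_s<0$, contribute $o(\epsilon^2)$. The second term on the right of (5.18) is positive and of order $\epsilon^2$. Hence (5.23) holds at time $t$, with constants that do not depend on those in the induction hypothesis.

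It follows that $H_{t+1}\ge H_t+c\,H_t^{k-1}$, and so $H_{t+1}^{2-k}\le H_t^{2-k}-c'$, for positive constants $c,c'$. Starting from $t=\lfloor x_0T\rfloor$, we get

$$\sigma-x_0T\lesssim T\,y_n(x_0)^{2-k}.$$

Letting $x_0\uparrow1$ gives $\sigma=(1+o(1))T$. The condition that fails at $\sigma$ is therefore (B2). By (5.17) and (5.23), $\delta_1<F_{\sigma+1}\lesssim\alpha_\sigma+o(1)$.

For $\delta$ small compared with $\delta_1$, we conclude that $(1-o(1))T\le t_\delta\le\sigma$. Moreover, $H_{t_\delta}\le H_{t_\delta-1}+\delta^{k-1}\lesssim\delta$. Hence $\alpha_{t_\delta}+|\rho_{t_\delta}-\beta|\lesssim\delta$. Lemma 5.6 gives the bound on $\|\mu^{(t)}\|_\infty$, which completes part (1).

**(Step 3).** Consider regime (L). By Step 1, conditions (B2) and (B4) hold at $\sigma$. By (5.17), $\Gamma_\sigma=\gamma\beta^2\sigma+o(T)$. Formula (5.14) with $j=J$ becomes

$$\omega^2v_{\sigma,J}^{-2}=1-\sigma/T+o(1).$$

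The left side is positive, so (B1) holds at $\sigma$. By Lemmas 5.6 and 5.7, the only remaining possibility is $\epsilon^{3/4}<|v_{\sigma,J}|\le2\epsilon^{3/4}$. The left side is then $o(1)$, and $\sigma=(1+o(1))T$.

For $t\ge\sigma$, write $\mu^{(t)}=\operatorname{sgn}(g_J)a_te_J+u_t'$ with $u_t'=P_J\mu^{(t)}$. Let $s_t\equiv\|u_t'\|$, and define $\zeta_t$ as in Lemma 5.2. We have

$$a_\sigma\asymp\epsilon^{3/4},\qquad s_\sigma=\beta+o(1),\qquad\zeta_\sigma\le2K\epsilon^2.$$

Note that $n^{-1/2}+\ell\lesssim\epsilon^4$ in (L), and that $U$ is even in $a$. While $0<a_t\le\delta$, $|s_t-\beta|\le\delta$ and $\zeta_t\le4K\epsilon^2$, Lemmas 5.2 and 5.3 give

$$\begin{aligned}a_{t+1}&=(1-\eta\hat A_t)a_t+(\gamma+O(\delta))a_t^3+O(\epsilon^4),\\u_{t+1}'&=(1-\eta\hat A_t)u_t'+O(\epsilon^4),\end{aligned}$$

with $\hat A_t=\tau(s_t)+O(a_t^2)$. Since $\epsilon^4=o(a_\sigma^3)$, it follows inductively that

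$$|s_{t+1}-\beta|\le\lambda|s_t-\beta|+Ca_t^2,\qquad\frac{a_{t+1}}{s_{t+1}}\ge\frac{a_t}{s_t}+c\Big(\frac{a_t}{s_t}\Big)^3,\qquad\Big\|\frac{u_{t+1}'}{s_{t+1}}-\frac{u_t'}{s_t}\Big\|\lesssim\epsilon^4.$$

By the second inequality, this stage lasts $O(\epsilon^{-3/2})=o(T)$ steps. By the first, $|s_t-\beta|\lesssim\delta^2+o(1)$ throughout. By the third, the direction of $u_t'$ moves by $O(\epsilon^{5/2})=o(\epsilon^2)$ in total, so the constraint on $\zeta_t$ is preserved. The stage therefore ends with $a_t\in[\delta,2\delta]$. This proves part (2). ∎

## 6. Proof of Theorem 3.1

We begin with a local observation. Suppose that $u_\infty$ has bounded norm, that $\|G(u_\infty)\|=o(1)$, and that $\nabla G(u_\infty)\succeq(\varrho-o(1))I_n$ for a constant $\varrho>0$. The matrix $\nabla G$ has norm at most $\Lambda$ and is $O(1)$-Lipschitz in operator norm. By Lemma 5.3(2), the empirical Hessian has its spectrum in $[\varrho/2,\Lambda+o(1)]$ on a ball of some fixed radius $r_0$ around $u_\infty$. The update (1.2) is therefore a contraction of this ball into itself, with a rate independent of $n$. Its fixed point is a strict local minimizer within $o(1)$ of $u_\infty$.

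Choose $\delta$ in Theorem 2.2 so that $C\delta\le\delta_0$.

(1). The replacement argument of Lemma 5.2, applied to all entries, gives

$$\|G(u)-G_{\mathsf Z}(u)\|+\|\nabla G(u)-\nabla G_{\mathsf Z}(u)\|_{\rm op}\lesssim\|u\|_\infty^2+n^{-1}.\tag{6.1}$$

For the Hessian, apply it to $\mathbb E\langle X_1,y\rangle^2\partial_1S$, where the cost is $O\big(\sum_i(r_i^4+|y_i|r_i^3+y_i^2r_i^2)\big)$. By (N1), $G_{\mathsf Z}(\mu_*)=0$, and the smallest eigenvalue of $\nabla G_{\mathsf Z}(\mu_*)$ is $\varrho_*$. The observation thus applies to $u_\infty=\mu_*$.

At time $t_\delta$, the overlap and the norm lie in a fixed compact subset of the basin in (N1). By compactness, the Gaussian theoretical gradient descent started at $\mu^{(t_\delta)}$ comes within $r_0/2$ of $\mu_*$ in a bounded number of steps. Its iterates are bounded linear combinations of $\mu^{(t_\delta)}$ and $\mu_*$, so their coordinates are $o(1)$. By (6.1) and Lemma 5.3(2), the empirical iterates follow them up to $o(1)$ and enter the ball. If $\mathfrak S(z,z,\xi)\equiv0$, then $\mu_*$ is itself the fixed point.

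(2). Take $u_\infty=\operatorname{sgn}(g_J)a_*e_J$. Lemma 5.2 gives $\|G(u_\infty)\|=o(1)$. For a unit vector $y$, make the same replacements in $\mathbb E\langle X_1,y\rangle^2\partial_1S$. Given $X_{1J}$ and the second argument $z$ of $S$, the square has a conditional mean that is quadratic in $z$. By (A3), $\partial_1\tilde S$ then contributes zero. Hence

$$\langle y,\nabla G(u_\infty)y\rangle=\mathbb E\big(y_JX_{11}+\|P_Jy\|\mathsf Z\big)^2\mathsf L_0''(a_*X_{11})+o(1).$$

This is the quadratic form of $\nabla^2U(a_*,0)$, so the observation applies.

By Lemmas 5.2 and 5.3, for any fixed number of steps after $t_\delta$ we have $\zeta_t=o(1)$, and $(a_t,s_t)$ follows gradient descent on $U$ up to $o(1)$. By (N2) and compactness, the iterates enter the ball in a bounded number of steps. They then converge to the fixed point.

At $i$ steps after entry, the overlap is at most $r_0\lambda_0^i+o(1)$, uniformly in $i$, for some $\lambda_0<1$. It is also $o(1)$ for each fixed $i$, and at all earlier times. Its supremum over all times is therefore $o(1)$. ∎

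## 7. Proof of Theorem 4.1

We construct $\varphi$ and verify Assumption A, (N1), and (N2) for Rademacher entries. The result then follows from Theorem 3.1. In this section, asymptotics refer to a large integer $\nu$, which is fixed before $n\to\infty$.

**(Step 1: the link function).** The $j$th derivative of $e^{\mathrm ipx}$ has Gaussian mean $(\mathrm ip)^je^{-p^2/2}$. By the Vandermonde determinant, there are real trigonometric polynomials $\psi_0,\dots,\psi_k$ with $\mathbb E\psi_i^{(j)}(\mathsf Z)=\mathbf 1_{i=j}$ for $0\le i,j\le k$. Define

$$\begin{aligned}\mathsf a(x)&\equiv1+\nu^{-3}(\cos x-e^{-3/2})^2+\nu^{-6}\sin x,\\\varphi_0(x)&\equiv\mathsf a(x)(\cos\nu x+\sin\nu x),\\\varphi&\equiv\varphi_0+\nu^{-10}\psi_k-\sum_{j<k}\mathbb E\varphi_0^{(j)}(\mathsf Z)\,\psi_j.\end{aligned}$$

The coefficients in the last sum are $O(e^{-\nu^2/4})$. By construction $\mathbb E\varphi^{(j)}(\mathsf Z)=0$ for $0\le j<k$. So (A3) holds, and we may take $\mathsf L_0=\varphi^2/2$.

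Since $\varphi_0^2=\mathsf a^2(1+\sin2\nu x)$, the even part of $\mathsf L_0$ is $\frac12+\nu^{-3}(\cos x-e^{-3/2})^2$ plus a remainder whose $j$th derivative is $O(\nu^{j-6})$. Only the even part enters $U$. With $y\equiv e^{-s^2/2}$, we obtain

$$\nu^3\big(U(a,s)-\tfrac12\big)\to U_0(a,s)\equiv\tfrac12+e^{-3}+\tfrac12y^4\cos2a-2e^{-3/2}y\cos a.\tag{7.1}$$

The convergence is uniform, together with two derivatives. Near $s=1$, Gaussian smoothing gives it for every derivative, with error $O(\nu^{-3})$.

The function $U_0(0,\cdot)$ is strictly convex in $y\in[0,1]$, with its minimum at $s=1$. Since $\partial_sU(0,s)=s\tau(s)$, the iteration in (A4) converges to a point $\beta=1+O(\nu^{-3})$, and $\nu^3\mathsf h$ has a positive limit.

Terms of frequency of order $\nu$ have exponentially small Gaussian means. Hence

$$\begin{gathered}\mathbb E\varphi^{(k)}(\beta\mathsf Z)\sim\mathbb E\varphi^{(k)}(\mathsf Z)\sim\nu^{-10},\\\mathbb E\mathsf Z\varphi(\mathsf Z)^2\sim\mathbb E\mathsf Z\,\mathsf a(\mathsf Z)^2\sim2e^{-1/2}\nu^{-6},\\\mathbb E\mathsf Z\varphi'(\beta\mathsf Z)^2\sim\mathbb E\mathsf Z\,(\nu^2\mathsf a^2+\mathsf a'^2)(\beta\mathsf Z)\sim2e^{-1/2}\nu^{-4}.\end{gathered}$$

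By (4.2), $\mathsf b,\mathsf c>0$. Thus (A4) holds.

Both recursions in (N1) and (N2) are gradient descent on a function whose Hessian is bounded by $\Lambda<1/\eta$. They decrease that function. An orbit that stays in a compact set containing finitely many critical points therefore converges to one of them.

**(Step 2: condition (N2)).** The function $U$ is even and $2\pi$-periodic in $a$, so $\partial_aU=0$ at $a\in\{0,\pi\}$. Together with $\eta\Lambda<1$, this makes the strip $\{0<a<\pi,\ s>0\}$ invariant. As $U_0(0,1)=\frac12+e^{-3}-\frac32e^{-2}$, orbits started in the strip near $(0,\beta)$ stay in the compact set

$$\mathcal K\equiv\{0\le a\le\pi,\ s\ge0:\ U_0(a,s)\le\tfrac12+e^{-3}-e^{-2}\}.$$

This set contains neither $(0,0)$ nor any point with $a=\pi$.

If $\sin a\ne0$ and $\partial_aU_0=0$, then $y^3\cos a=e^{-3/2}$, and so $\partial_yU_0=-2y^3\sin^2a\ne0$. Such a point is critical only if $s=0$. The critical points of $U_0$ in $\mathcal K$ are therefore $(0,1)$ and $(\arccos e^{-3/2},0)$.

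At the latter point, the Hessian is $2(1-e^{-3})I_2$. By (7.1), $U$ has exactly one critical point nearby, with positive definite Hessian. By evenness in $s$, it has the form $(a_*,0)$.

Near $(0,1)$, we have $\partial_a^4U>0$ on a neighborhood that does not depend on $\nu$. For Rademacher entries, $\hat A=\partial_a^2U$. Thus, for $a>0$ in this neighborhood,

$$\partial_aU-a\hat A=-\int_0^ax\,\partial_a^3U(x,s)\,\mathrm dx<0.$$

Since $\partial_sU=s\hat A$, the only critical point of $U$ in this part of $\mathcal K$ is $(0,\beta)$. The same inequality shows that each step there increases $a/s$, so an orbit with $a>0$ cannot converge to $(0,\beta)$. By (7.1), $U$ has no other critical points in $\mathcal K$. This proves (N2).

**(Step 3: condition (N1)).** Up to a constant, the Gaussian population loss is $U(0,\rho)-\mathcal C(\alpha,\rho)$. In terms of the Fourier coefficients of $\varphi$,

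$$\mathcal C(\alpha,\rho)\equiv\mathbb E_{\mathsf Z}\varphi(x)\varphi(z)=\sum_{p,q}\hat\varphi_p\overline{\hat\varphi_q}\,e^{-\|pu-q\mu_*\|^2/2}.$$

Let $\mathcal C_\psi$ be the same function for $\psi_k$. At $\rho=1$, it is a power series in $\alpha$ with nonnegative coefficients and first term $\alpha^k/k!$. For every $\rho$, it vanishes to order $k$ at $\alpha=0$. By continuity, there is a fixed small $\delta_2>0$ such that

$$\partial_\alpha\mathcal C_\psi\gtrsim\alpha^{k-1}\qquad\text{on }\mathcal K'\equiv\{0\le\alpha\le\rho,\ |\rho-1|\le\delta_2\}.\tag{7.2}$$

We may also assume that $\partial_\rho^2U(0,\rho)\asymp\nu^{-3}$ there.

For $|\rho-1|\ge\delta_2$, we have $\mathcal C=O(\nu^{-10})$ and $U(0,\rho)-U(0,\beta)\gtrsim\nu^{-3}$. Also, $\langle G_{\mathsf Z}(u),\mu_*\rangle$ vanishes at $\alpha=0$ and is $\Lambda$-Lipschitz, so the half-space $\alpha>0$ is invariant. Hence orbits started with $\alpha>0$ near $(\alpha,\rho)=(0,\beta)$ remain in $\mathcal K'$.

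On $\mathcal K'$, write $\mathcal C=\mathcal C_0+\nu^{-20}\mathcal C_\psi+\mathcal C_1$. Here $\mathcal C_0$ collects the pairs with $p,q$ both within $2$ of $\nu$, or both within $2$ of $-\nu$. Every derivative of $\mathcal C_1$ is $O(e^{-c\nu^2})$.

Put $r\equiv\nu\|u-\mu_*\|$. Then $\mathcal C_0$ equals $e^{-r^2/2}$ plus a bounded number of terms that have coefficients $O(\nu^{-3})$ and satisfy $|\|pu-q\mu_*\|-r|\le5$. There are two cases.

- If $r\le(\log\nu)/10$, the $\alpha$-derivative of $\mathcal C_0+\mathcal C_1$ is $\nu^2e^{-r^2/2}(1+o(1))$. Along the ray $u=\rho\mu_*$, its $j$th derivative in $\rho$ differs from that of $e^{-r^2/2}$ by $o(\nu^je^{-r^2/2})$, for $j=1,2$.
- If $r\ge(\log\nu)/10$, every derivative of $\mathcal C_0+\mathcal C_1$ is smaller than any negative power of $\nu$.

We deduce that $\partial_\alpha\mathcal C>0$ on $\mathcal K'\cap\{\alpha>0\}$. In the first case this is immediate. In the second, the segment from $(0,\rho)$ to $(\alpha,\rho)$ also lies in the second case, and $\mathcal C_0+\mathcal C_1$ vanishes to order $k$ at $\alpha=0$. Thus $\partial_\alpha(\mathcal C_0+\mathcal C_1)=o(\nu^{-20}\alpha^{k-1})$, which is dominated by (7.2).

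Since $G_{\mathsf Z}(u)$ is a multiple of $u$ minus $(\partial_\alpha\mathcal C)\mu_*$, every critical point in $\mathcal K'$ with $\alpha>0$ lies on the ray $u=\rho\mu_*$. On this ray the loss is strictly convex for $r\le1/2$, with its minimum at $\rho=1$.

For $r\ge1/2$, the derivative $\partial_\rho U(0,\rho)$ has the sign of $\rho-1$ and magnitude at least of order $\nu^{-4}$. The derivative of $-(\mathcal C_0+\mathcal C_1)$ along the ray has the same sign or is negligible. That of $\nu^{-20}\mathcal C_\psi$ is negligible. The only critical points in $\mathcal K'$ are therefore $(\alpha,\rho)=(0,\beta)$ and $(1,1)$.

Because $\partial_\alpha\mathcal C>0$, each step increases $\alpha/(\rho^2-\alpha^2)^{1/2}$. So the orbit cannot converge to $(0,\beta)$, and it converges to $\mu_*$. Finally,

$$\varrho_*=\min\{\mathbb E\varphi'(\mathsf Z)^2,\ \mathbb E\mathsf Z^2\varphi'(\mathsf Z)^2\}>0.$$

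This proves (N1). ∎

## Appendix A. Technical tools

Each of the following bounds holds with probability at least $1-2e^{-x}$, for $x\ge1$. The constant $C$ depends only on the sub-Gaussian norms involved.

1. (*Hoeffding*; [Ver18, Theorem 2.6.3].) For independent centered sub-Gaussian $\zeta_i$ and a fixed vector $a$, $\ |\sum_ia_i\zeta_i|\le C\|a\|\sqrt x$.
2. (*Bernstein*; [BLM13, Theorem 2.10].) If the $\zeta_i$ are independent and $\mathbb E|\zeta_i|^p\le p!\,v^2B^{p-2}/2$ for all $p\ge2$, then $|m^{-1}\sum_{i\le m}(\zeta_i-\mathbb E\zeta_i)|\le v\sqrt{2x/m}+Bx/m$.
3. (*Operator norm*; [Ver18, Theorem 4.4.5].) A $p\times n$ matrix with independent centered sub-Gaussian entries has norm at most $C(\sqrt p+\sqrt n+\sqrt x)$.
4. (*Dudley*; [Ver18, Theorem 8.1.6].) If a separable process satisfies $\|\Xi(c)-\Xi(c')\|_{\psi_2}\le\mathsf d(c,c')$, then
$$\sup_{c,c'}|\Xi(c)-\Xi(c')|\le C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,\mathrm dr+\sqrt x\cdot\operatorname{diam}\Big).$$
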